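# Stochastic Dominance Filter Bounds Stay Tight Under Every Sensor: A Total Positivity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy and Rojas showed that if the transition matrix $P$ of a hidden Markov model is totally positive of order 2 (TP2), then two cheaper filters enclose the optimal filter at all times, whatever the sensor. We show that the same hypothesis keeps the enclosure narrow. Let $P$ have mixing time $\tau$ and spectral gap $\gamma$, and let $K$ be of order $\tau+\gamma^{-2}=O(\tau^2)$. For every sensor, the filter forgets its prior at rate $2^{-k/K}$. A transition matrix whose rows are within $\chi^2$ divergence $\delta$ of those of $P$ causes an expected variational error $O(\sqrt{\delta K})$, uniformly in time. The constants depend neither on the sensor nor on the number of states, and both $P$ and the likelihoods may contain zeros. An Ehrenfest urn observed modulo 3 attains both bounds up to constants.

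## I. Introduction

Let $\{x_k\}$ be a Markov chain on $\{1,\dots,X\}$ with transition matrix $P$. A sensor reports observations $y_k$ with likelihoods $B_{xy}$. With $B_y=\operatorname{diag}(B_{1y},\dots,B_{Xy})$, the posterior $\pi_k$ of $x_k$ given $y_{1:k}$ obeys

$$\pi_{k+1}=T(\pi_k,y_{k+1};P),\qquad T(\pi,y;P)=\frac{B_yP'\pi}{\mathbf 1'B_yP'\pi}. \tag{1}$$

Krishnamurthy and Rojas [1] replace $P$ by low rank matrices $\underline P\preceq P\preceq\bar P$, where $\preceq$ is their copositive ordering. If $P$ is TP2, the resulting filters satisfy

$$\underline\pi_k\le_r\pi_k\le_r\bar\pi_k\quad\text{for all }k \tag{2}$$

in the monotone likelihood ratio (MLR) order. No assumption on the sensor is needed.

Their estimate of the width of (2) is less general. It is a recursion [1, Theorem 3] that multiplies the previous error by $\rho(\underline P)/F$, where $\rho$ is the Dobrushin coefficient and $F\le1$ depends on the sensor. This factor can exceed one at every step. Moreover, $\rho(P)=1$ for every birth–death chain with four or more states.

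### Motivation and Main Results

We ask: *Does total positivity, which orders the three filters for every sensor and all time, also keep them close for every sensor and all time?* The answer has four parts.

1. *Time-uniform tightness.* Theorem 1 bounds the expected width of (2) by $O(\sqrt{\delta K})$ and shows that priors are forgotten in $O(K)$ steps. Thus a sensor can at most square the time that a TP2 chain takes to forget.

2. *A Dobrushin coefficient for observed chains.* Theorem 2 gives a submultiplicative coefficient that accounts for Bayes' rule. It is small after $K$ steps for $P$ and for all nearby matrices, TP2 or not.

3. *The design constraint.* Theorem 3 shows that the $\ell_1$ constraint used in [1] to construct $\underline P$ does not control the long-run width. A $\chi^2$ constraint, which is also convex, does. For TP2 sensors the $\ell_1$ constraint controls the conditional means.

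4. *Sharpness.* Theorem 4 gives a chain with gap $1/N$ whose filter needs order $N^2$ steps to forget. Two further examples show that TP2 cannot be replaced by first order monotonicity or by a Kronecker product of TP2 factors.

### Related Work

Ergodicity of the chain does not imply that the filter forgets its prior [2]. Forgetting does hold for positive likelihoods [3], and Chigansky and van Handel [4] characterize it for discrete models. Mehta [5] obtains rates from a Poincaré constant that depends on both the chain and the sensor.

The known rates that do not involve the sensor ask for overlap in a single step: a positive matrix [6], a positive row [7], or $\rho(P)<1/2$ [8]. Boyen and Koller [9] obtain relative entropy contraction and time-uniform approximation bounds when $\rho(P)<1$. None of these conditions covers birth–death chains with four or more states. Other robustness results assume mixing or contraction properties of the model [10]–[13]. Monotonicity has been used qualitatively for conditional random fields [14]. We know of no earlier bound on forgetting or robustness for TP2 chains in terms of the mixing time alone.

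The proofs borrow several ideas. Second exterior powers enter filter stability in [6], and their expansion over ordered pairs of paths goes back to Karlin and McGregor [15]. A submultiplicative average of exterior powers is used for quantum trajectories in [16]. Telescoping over intermediate filters is standard [10].

The closest argument is the local Doeblin method [12], [17]. There, two copies of the chain meet in a mixing set because each spends most of its time in that set. Our mixing set may have probability only of order $\sqrt\gamma$, and it is the ordering of the two copies that forces simultaneous visits.

## II. Time-Uniform Tightness of Stochastic Dominance Bounds

### A. Signal Model and Filters

Throughout, $X\ge2$, and $P$ is irreducible and aperiodic with stationary distribution $\nu$. Its $i$th row is $P_i$, and $x_0$ has law $\pi_0$. We write $\Pi$ for the set of probability vectors, $e_i$ for the unit vectors, and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$.

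Given the states, the observations are independent and the law of $y_k$ depends only on $x_k$. The sensor $B$ is otherwise arbitrary. For continuous observations, $B_{xy}$ is a density and sums over $y$ are integrals.

We compare (1) with the filter $\tilde\pi_{k+1}=T(\tilde\pi_k,y_{k+1};Q)$, which uses a transition matrix $Q$ and a prior $\tilde\pi_0$ on the same data. Unless stated otherwise, expectations are under the true model.

### B. Some Preliminary Definitions

**Definition 1 (Orders).** For $\alpha,\beta\in\Pi$, write $\alpha\le_r\beta$ if $\alpha(j)\beta(i)\le\alpha(i)\beta(j)$ for all $i<j$. A nonnegative matrix is TP2 if all its $2\times2$ minors are nonnegative. Write $Q\preceq P$ if $Q'\pi\le_rP'\pi$ for all $\pi\in\Pi$.

In [1], $\preceq$ is expressed by one copositivity condition for each pair of adjacent states. This agrees with Definition 1 for positive matrices. We impose all pairs because we allow zeros.

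We use the standard facts that MLR dominance implies first order dominance and is preserved by Bayes' rule and by TP2 prediction. Also, a TP2 transition matrix maps nondecreasing functions to nondecreasing functions [1], [18].

**Result 1** ([1, Theorem 1]). *If $P$ is TP2, $\underline P\preceq P\preceq\bar P$, and the three filters share a prior, then (2) holds whenever the filters are defined.*

**Definition 2 (Time scales).** Let $\rho(P)=\max_{i,j}\|P_i-P_j\|_{TV}$. The mixing time is $\tau=\min\{m:\rho(P^m)\le1/2\}$. The spectral gap $\gamma$ is one minus the largest modulus of an eigenvalue of $P$ other than 1. Put

$$K=\lceil C_0(\tau+\gamma^{-2})\rceil,$$

where $C_0$ is an absolute constant fixed in Appendix B.

**Definition 3 (Model errors).** With $\chi^2(\alpha\|\beta)=\sum_j\alpha(j)^2/\beta(j)-1$ and $0/0=0$, put

$$\epsilon(Q)=\max_i\|P_i-Q_i\|_1,\qquad \delta(Q)=\max_i\chi^2(P_i\|Q_i).$$

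### C. Bounds that Hold for Every Sensor

> **Theorem 1 (Sensor-Uniform Tightness).** There is an absolute constant $C$ such that the following hold for every TP2 matrix $P$ and every sensor.
>
> 1. Let $Q$ and $\tilde\pi_0$ be such that $\delta=\delta(Q)$ and $\chi_0^2=\chi^2(\pi_0\|\tilde\pi_0)$ are finite. Then for all $k\ge0$,
> $$\mathbb E\|\pi_k-\tilde\pi_k\|_{TV}\le C\left(\sqrt{\delta K}+\chi_0\,2^{-k/K}\right). \tag{3}$$
> 2. $K\le C\tau^2$.
> 3. In Result 1, suppose $\delta(\underline P),\delta(\bar P)\le\delta<\infty$. Then (2) holds almost surely, and
> $$\sup_k\mathbb E\|\bar\pi_k-\underline\pi_k\|_{TV}\le2C\sqrt{\delta K}.$$

Statement 1 with $Q=P$ is a filter stability theorem. By Markov's inequality and the Borel–Cantelli lemma, it also gives $\limsup_k k^{-1}\log_2\|\pi_k-\tilde\pi_k\|_{TV}\le-1/K$ almost surely.

In general, $Q$ need not be TP2 or comparable with $P$. This matters because the matrices produced by the optimization in [1] need not be TP2.

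Statements 2 and 3 say that the expected width of the enclosure is $O(\tau\sqrt\delta)$ at all times.

*Why two terms in $K$?* Take an uninformative sensor, $Q=P$, $\pi_0=e_i$ and $\tilde\pi_0=(e_i+e_j)/2$. For the worst pair $i,j$ the error is $\rho(P^k)/2$, so $\tau$ is needed. Theorem 4 shows that $\gamma^{-2}$ is needed.

## III. A Dobrushin Coefficient for Observed Chains

Bayes' rule can increase the expected variational distance, so $\rho(Q^m)$ does not control $m$ filtering steps. We work with unnormalized filters instead. For $y=y_{1:m}$ and vectors $u,v$, let

$$M_y^Q=B_{y_m}Q'\cdots B_{y_1}Q',\qquad W(u,v)=\tfrac12\big\|(\mathbf 1'v)u-(\mathbf 1'u)v\big\|_1 .$$

For nonnegative $u$ and $v$, $W(u,v)$ is the product of their masses and the variational distance between their normalizations.

**Definition 4.** The $m$-step observed Dobrushin coefficient of $Q$ is

$$\Gamma_m(Q)=\sup_{\alpha\ne\beta\in\Pi}\ \frac{\sum_y\sqrt{W(M_y^Q\alpha,M_y^Q\beta)}}{\sqrt{W(\alpha,\beta)}},\qquad\Gamma_0(Q)=1 .$$

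For an uninformative sensor, $\Gamma_m(Q)=\sqrt{\rho(Q^m)}$.

> **Theorem 2 (Contraction).** Let $c_0=2^{-25}$. For every sensor:
>
> 1. Every transition matrix $Q$ satisfies $\Gamma_{m+n}(Q)\le\Gamma_m(Q)\Gamma_n(Q)$ and $\Gamma_m(Q)\le2$.
> 2. If $P$ is TP2 and $K\min\{\epsilon(Q),\delta(Q)\}\le c_0$, then $\Gamma_K(Q)\le1/8$.

*Intuition.* Only pairs of paths that stay strictly ordered contribute to $W$. Total positivity supplies a block of $P$ with bounded cross ratios, which a stationary path uses at least a constant times $\sqrt\gamma$ of the time.

Whenever the lower path uses this block, the upper path either uses it too or lies above it. In the first case, the contribution of the pair shrinks by a fixed factor. In the second, the occupation counts of the two paths move apart.

Both paths follow the same chain, whatever the sensor, so their counts typically differ by $O(\sqrt{n/\gamma})$ after $n$ steps. Shrinking is therefore forced once $n\sqrt\gamma\gg\sqrt{n/\gamma}$, that is, once $n\gg\gamma^{-2}$.

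## IV. Analysis of the Design Constraint

The convex program in [1] minimizes a nuclear norm subject to $\underline P\preceq P$ and $\epsilon(\underline P)\le\epsilon$. Theorem 1 applies if the last constraint is replaced by

$$\sum_j P_{ij}^2/\underline P_{ij}\le1+\delta,\qquad i=1,\dots,X.$$

These constraints are convex in $\underline P$. The next theorem shows when a change is needed. Write $\hat x_k,\underline x_k,\bar x_k$ for the means of $\pi_k,\underline\pi_k,\bar\pi_k$.

> **Theorem 3 (The $\ell_1$ Constraint).** Consider the setting of Result 1.
>
> 1. There is a family of five-state models with a fixed sensor and bounded $\tau$ along which $\epsilon(\underline P)\to0$ but
> $$\liminf_{k\to\infty}\mathbb E\|\pi_k-\underline\pi_k\|_{TV}\to1 .$$
> 2. Suppose the observations are scalar and $B$ is positive and TP2. If $\epsilon(\underline P),\epsilon(\bar P)\le\epsilon$, then
> $$\sup_k\mathbb E|\bar x_k-\underline x_k|\le2\epsilon\tau(X-1).$$

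In Statement 1, one rare transition misleads the lower filter for a long time. Statement 2 relies on the ordering (2): the error has a fixed sign, so it suffices to bound its mean.

## V. Examples

### 1) An Ehrenfest Urn Observed Modulo 3

Let $n\ge4$ be even, $N=n+3$ and $a=n/2$. On the states $\{0,\dots,N\}$, take

$$P_{i,i-1}=\frac{i}{2N},\quad P_{ii}=\frac12,\quad P_{i,i+1}=\frac{N-i}{2N},\qquad y_k=x_k\bmod3, \tag{4}$$

and $\pi_0=(e_a+e_{a+3})/2$.

A nonnegative tridiagonal matrix is TP2 exactly when its consecutive principal $2\times2$ minors are nonnegative, so $P$ is TP2. Its eigenvalues are $1-j/N$, so $\gamma=1/N$. The coupon collector bound gives $\tau\le\lceil N\log(2N)\rceil$. Hence $K$ is of order $N^2$.

> **Theorem 4 (Sharpness).** For the model (4):
>
> 1. If $Q=P$ and $\tilde\pi_0=(2e_a+e_{a+3})/3$, then for all $k$,
> $$\mathbb E\|\pi_k-\tilde\pi_k\|_{TV}\ge\tfrac18e^{-40k/n^2}.$$
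> 2. Let $\tilde\pi_0=\pi_0$ and $Q_{ij}=P_{ij}e^{-\theta(j-i)}/z_i$, where $0<\theta\le1$ and $z_i$ normalizes row $i$. Then at $k=n^2$, with an absolute constant $c>0$,
> $$\mathbb E\|\pi_k-\tilde\pi_k\|_{TV}\ge c\min\{1,\sqrt{\delta(Q)K}\}.$$
>
> In both cases $\tilde\pi_k\le_r\pi_k$ for all $k$.

So both terms of (3) have the right order, even among filters that bound the optimal filter from below.

### 2) First Order Monotonicity

The following is a form of Kaijser's example [2]. Let $P_1=P_2=(\frac12,0,\frac12,0)$ and $P_3=P_4=(0,\frac12,0,\frac12)$. The rows increase in the first order sense, and $\tau=2$.

Let the sensor report whether $x_k\in\{1,4\}$, and let $\pi_0=e_1$. Then $\pi_k=e_{x_k}$. The filter started at $(e_1+e_4)/2$ is uniform on $\{x_k,5-x_k\}$. The two filters stay at distance $1/2$ forever.

### 3) Multivariate Chains

Let $P$ be the Kronecker product of $L$ symmetric two-state chains with flip probability $1/4$. Each factor is TP2, $\gamma=1/2$ and $\tau=O(\log L)$. Let the sensor reveal $x_k$ up to flipping all coordinates.

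A filter started uniformly on $x_0$ and its complement stays uniform on two states. An observer who knows $x_0$ can track $x_k$ as long as fewer than half the coordinates flip at each step. By Chernoff's bound, the two filters are at expected distance at least $\frac12-k(3/4)^{L/2}$. Forgetting therefore takes time exponential in $L$.

## VI. Discussion

For a TP2 chain, the mixing time and spectral gap control filter stability and robustness under every sensor. The constants in our proof are very large, so Theorem 1 identifies the correct orders rather than usable numerical tolerances.

Two questions remain. The matrix $Q$ in Theorem 4 gives a lower bound filter, but we do not claim $Q\preceq P$. The copositive order may therefore allow a better dependence on $K$ in Statement 3 of Theorem 1. We have also not studied how small the rank of $\underline P$ can be for a given $\delta$.

## Appendix: Proofs

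### A. Proof of Theorem 1

We use Theorem 2 and Lemma 2, which are proved independently in Appendix B.

**Lemma 1.** *Let $\mathbb H$ be the law of a possibly inhomogeneous Markov chain observed through $B$, whose transitions after time $s\le k$ use $Q$. Let $Z\ge0$ be a function of $x_{0:s}$ with mean 1 and variance $\sigma^2$ under $\mathbb H$. Under the law $Z\mathbb H$, the expected variational distance between the time-$k$ filters of $Z\mathbb H$ and $\mathbb H$ is at most $\frac\sigma2\Gamma_{k-s}(Q)^{2/3}$.*

*Proof.* Expectations here are under $\mathbb H$. Let $u_t$ and $v_t$ be the joint densities of $(x_t,y_{1:t})$ under $Z\mathbb H$ and $\mathbb H$, viewed as vectors indexed by $x_t$. Put

$$V_t=\frac{W(u_t,v_t)}{(\mathbf 1'v_t)^2}=\tfrac12\,\mathbb E\Big[\big|\mathbb E[Z|x_t,y_{1:t}]-\mathbb E[Z|y_{1:t}]\big|\ \Big|\ y_{1:t}\Big].$$

The quantity to be bounded is $\mathbb EV_k$. The second expression gives $\mathbb EV_t^2\le\sigma^2/4$ for every $t$.

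The first expression gives $\mathbb E\sqrt{V_t}=\sum_{y_{1:t}}\sqrt{W(u_t,v_t)}$. After time $s$, both vectors are propagated by the matrices $B_yQ'$. Hence

$$\mathbb E\sqrt{V_k}\le\Gamma_{k-s}(Q)\,\mathbb E\sqrt{V_s}\le\Gamma_{k-s}(Q)\sqrt{\sigma/2}.$$

Hölder's inequality $\mathbb EV_k\le(\mathbb E\sqrt{V_k})^{2/3}(\mathbb EV_k^2)^{1/3}$ finishes the proof. ∎

*1) Statement 1.* Put $\zeta=\delta K$. We may assume $\zeta\le c_0$, since otherwise (3) holds with $C=c_0^{-1/2}$. Then $\Gamma_K(Q)\le1/8$.

Let $q=\lceil k/K\rceil$. For $0\le j\le q$, let $\mathbb H_j$ be the model with prior $\pi_0$ that uses $P$ for the first $\max\{k-jK,0\}$ transitions and $Q$ afterwards. Let $\mathbb H_{q+1}$ use $\tilde\pi_0$ and $Q$ throughout.

Up to time $k$, $\mathbb H_0$ is the true model and $\mathbb H_0\ll\mathbb H_1\ll\dots\ll\mathbb H_{q+1}$. So all the filters are defined almost surely. Let $D_j$ be the variational distance between the time-$k$ filters of $\mathbb H_j$ and $\mathbb H_{j+1}$, and let $d_j$ be its mean under $\mathbb H_j$. Then

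$$\|\pi_k-\tilde\pi_k\|_{TV}\le\sum_{j=0}^qD_j .$$

Replacing $P$ by $Q$ in $m$ transitions gives a $\chi^2$ divergence of at most $(1+\delta)^m-1$ between path laws. This follows by summing out one transition at a time. Since $(1+\delta)^K-1\le4\zeta$ and $\Gamma_k(Q)\le16\cdot8^{-k/K}$, Lemma 1 gives

$$d_j\le\sqrt\zeta\,4^{-j}\quad(j<q),\qquad d_q\le4\chi_0\,4^{-k/K}.$$

Also, $\chi^2(\mathbb H_0\|\mathbb H_j)\le b_j:=j\zeta e^{j\zeta}$ for $j\le q$. As $D_j\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb ED_j\le d_j+\sqrt{b_jd_j}.$$

For $j<q$, the right side is at most $\sqrt\zeta\,(4^{-j}+\sqrt j\,e^{j\zeta/2}2^{-j})$. These terms sum to $O(\sqrt\zeta)$. For $j=q$,

$$\sqrt{b_qd_q}\le\tfrac12\left(2^{-q}b_q+2^qd_q\right)=O\left(\zeta+\chi_02^{-k/K}\right).$$

Adding these bounds proves (3).

*2) Statements 2 and 3.* Lemma 2 gives $\tau+\gamma^{-2}\le5\tau^2$. Statement 3 follows from Result 1 and two applications of (3). ∎

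### B. Proof of Theorem 2

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$, and let $\lambda$ be the norm of $P$ on mean-zero functions. The adjoint $P^*_{ij}=\nu_jP_{ji}/\nu_i$ is a transition matrix, and it is TP2 when $P$ is.

**Lemma 2.** *If $P$ is TP2, then $1-\lambda^2\ge\gamma\ge1/(2\tau)$.*

*Proof.* The coefficient $\rho(P^\tau)$ is the $\ell_1$ operator norm of $(P^\tau)'$ on zero-sum vectors. So $1-\gamma\tau\le(1-\gamma)^\tau\le1/2$, which is the second inequality.

For the first, assume $\lambda>0$. The nondecreasing mean-zero functions span all mean-zero functions. So one of them, $f_0$, has a nonzero projection $f$ on the $\lambda^2$-eigenspace of $P^*P$. Since $f=\lim_m\lambda^{-2m}(P^*P)^mf_0$, it is nondecreasing.

For nondecreasing $g$ and $h$,

$$\langle g,P^*h\rangle=\mathbb E_\nu[g(x_1)h(x_0)]\le\langle g,h\rangle .$$

Indeed, it suffices to check this for indicators of upper intervals, where it says that an intersection is no more likely than either event.

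Taking $g=(P^*)^mf$ and $h=Pf$ gives $\lambda^2\langle f,P^mf\rangle\le\langle f,P^{m+1}f\rangle$. Hence $P^m$ has norm at least $\lambda^{2m}$ on mean-zero functions. The spectral radius formula gives $1-\gamma\ge\lambda^2$. ∎

**Lemma 3 (A mixing block).** *If $P$ is TP2, there are intervals of states $I=[a,b]$ and $J=[c,d]$ such that*

$$w:=\sum_{i\in I,\,j\in J}\nu_iP_{ij}\ge\frac{\sqrt\gamma}{208},$$

*and $P_{im}P_{lj}\ge P_{ij}P_{lm}/256$ whenever $i<l$ lie in $I$ and $j<m$ lie in $J$.*

*Proof.* Let $o(i,l)=\sum_j\min\{P_{ij},P_{lj}\}$ be the overlap of two rows. Write $P_i(>t)=\sum_{j>t}P_{ij}$, and similarly $P_i(\le t)$.

*Step 1: partition the states.* Set $a_1=1$. Let $a_{l+1}$ be the first $i>a_l$ with $o(a_l,i)<1/4$, for as long as one exists. This partitions the states into intervals $I_1,\dots,I_L$ with left ends $a_l$. The two end rows of each interval have overlap at least $1/4$. Put $r=\max_l\nu(I_l)$.

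By TP2, the difference of two rows changes sign at most once. So for each $l<L$ there is a threshold $t_l$ with

$$P_{a_l}(>t_l)+P_{a_{l+1}}(\le t_l)=o(a_l,a_{l+1})<\tfrac14. \tag{5}$$

The thresholds increase, because $P_{a_{l+1}}(\le t_l)<1/4$ and $P_{a_{l+1}}(\le t_{l+1})>3/4$. Set $t_0=0$ and $t_L=X$.

Summing TP2 inequalities gives, for $t\ge t_l$,

$$P_{a_l}(>t)\le\frac{P_{a_l}(>t_l)}{P_{a_{l+1}}(>t_l)}\,P_{a_{l+1}}(>t)\le\tfrac14P_{a_{l+1}}(>t).$$

The last step uses (5) and the inequality $p/(1-q)\le p+q$ for $p+q<1$. Symmetrically, $P_{a_{l+1}}(\le t)\le\frac14P_{a_l}(\le t)$ for $t\le t_l$. Iterating, for $i\in I_l$, $m\ge1$ and indices in range,

$$P_i(>t_{l+m})\le P_{a_{l+1}}(>t_{l+m})\le4^{-m},\qquad P_i(\le t_{l-m})\le P_{a_l}(\le t_{l-m})\le4^{-m}. \tag{6}$$

*Step 2: some interval is heavy.* Let the chain be stationary and put $u(i)=\sum_{j<i}\nu_j$. Define $\ell$ by $t_{\ell-1}<x_1\le t_\ell$. Then $u(a_\ell)$ is an estimate of $u(x_0)$ based on $x_1$.

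If $x_0\in I_l$ and $l-m<\ell\le l+m$, its error is at most $mr$. By (6), the error exceeds $mr$ with probability at most $2\cdot4^{-m}$. Its mean square is therefore at most

$$r^2\Big(1+2\sum_{m\ge1}(2m+1)4^{-m}\Big)<4r^2 .$$

On the other hand, every estimate based on $x_1$ has mean square error at least

$$\operatorname{Var}u-\operatorname{Var}(P^*u)\ge(1-\lambda^2)\operatorname{Var}u\ge\gamma\operatorname{Var}u .$$

Let $U$ be independent and uniform on $[0,1]$. Then $u(x_0)+\nu_{x_0}U$ is uniform on $[0,1]$, and the second summand lies in $[0,r]$. So $u(x_0)$ has standard deviation at least $12^{-1/2}-r/2$.

If $r\le1/13$, this exceeds $1/4$, and we get $\gamma/16\le4r^2$. In all cases, therefore, $r\ge\sqrt\gamma/13$.

*Step 3: choose the block.* Let $I=[a,b]$ be an interval of the partition with mass $r$. For $i\in I$ and any $j$, summing TP2 inequalities gives $P_{ij}\ge P_{aj}P_i(\le j)$ and $P_{ij}\ge P_{bj}P_i(>j)$. Thus

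$$P_{ij}\ge\tfrac12\min\{P_{aj},P_{bj}\}. \tag{7}$$

Let $J_0$ be the set of $j$ with $16\min\{P_{aj},P_{bj}\}>\max\{P_{aj},P_{bj}\}$. The other columns contribute at most $1/8$ to $o(a,b)\ge1/4$, so $J_0$ contributes at least $1/8$. Put $c=\min J_0$ and $d=\max J_0$. By (7), $w\ge r/16$, as required.

All entries in $I\times J$ are positive. For columns $c$ and $d$ this follows from (7). For $i\in I$ and $c<j<d$, irreducibility gives an $l$ with $P_{lj}>0$. If $l\le i$, then $P_{lc}P_{ij}\ge P_{lj}P_{ic}>0$. If $l>i$, then $P_{ij}P_{ld}\ge P_{id}P_{lj}>0$.

Finally, a cross ratio $P_{ij}P_{lm}/(P_{im}P_{lj})$ in this block is a product of cross ratios of adjacent entries, each at least one. It is therefore at most $P_{ac}P_{bd}/(P_{ad}P_{bc})\le256$. ∎

*1) Statement 1.* The function $W$ is the norm of an antisymmetric bilinear map, and $W(u,v)\le\|u\|_1\|v\|_1$. By homogeneity,

$$\sum_y\sqrt{W(M_y^Qu,M_y^Qv)}\le\Gamma_m(Q)\sqrt{W(u,v)}$$

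for all nonnegative $u,v$. Applying this twice gives submultiplicativity. Define

$$G_m(Q)=\sup_{\alpha,\beta\in\Pi}\sum_y\sqrt{W(M_y^Q\alpha,M_y^Q\beta)} .$$

The Cauchy–Schwarz inequality gives $G_m(Q)\le1$.

Given $\alpha\ne\beta$, write $\beta=\alpha+t(\mu_1-\mu_2)$ with $t=W(\alpha,\beta)$ and $\mu_1,\mu_2\in\Pi$. For any matrix $M$,

$$W(M\alpha,M\beta)\le tW(M\alpha,M\mu_1)+tW(M\alpha,M\mu_2).$$

Taking square roots and summing gives

$$\Gamma_m(Q)\le2G_m(Q)\le2. \tag{8}$$

*2) Statement 2.* We first show that $G_K(P)\le1/32$, and then perturb $P$.

*Step 1: typical paths.* Take $I,J,w$ from Lemma 3 and put $n=K-15\tau$. For a path $x=x_{0:K}$, define

$$N(x)=\sum_{t=K-n+1}^K1\{x_{t-1}\in I,\ x_t\in J\},\qquad S(x)=\sum_{t=K-n+1}^K\big(1\{x_{t-1}>b\}+1\{x_t>d\}\big).$$

Call $x$ *typical* if $N(x)\ge wn/2$ and $|S(x)-\mathbb E_\nu S|\le wn/8$.

In stationarity, a function $f(x_{t-1},x_t)$ has autocovariance at most $\lambda^{l-1}\operatorname{Var}f$ at lag $l\ge1$. Lemma 2 gives $1-\lambda\ge\gamma/2$, so a sum of $n$ consecutive terms has variance at most $5n\operatorname{Var}f/\gamma$. The summands of $N$ and $S$ have variance at most $1/4$ and $1$.

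From any prior, the law of $x_{15\tau}$ is within $2^{-15}$ of $\nu$. By Chebyshev's inequality, a path is therefore atypical with probability at most

$$\eta=2^{-15}+\frac{325}{\gamma w^2n}.$$

*Step 2: ordered typical paths share the block.* Write $x<z$ if $x_t<z_t$ for all $t$. Suppose that $x<z$ and both paths are typical. Every summand of $S(z)-S(x)$ is nonnegative, and the total is at most $wn/4$.

If $x$ makes a transition in $I\times J$ at time $t$ and $z$ does not, then $z_{t-1}>b$ or $z_t>d$. That summand is then at least one. So the two paths make transitions in $I\times J$ simultaneously at least $wn/4$ times.

*Step 3: expansion over ordered pairs.* Let $u=M_y^P\alpha$, $v=M_y^P\beta$ and $L_y(x)=\prod_tP_{x_{t-1}x_t}B_{x_ty_t}$. For $j<l$, the Cauchy–Binet formula gives

$$u_jv_l-u_lv_j=\sum_{\substack{x<z\\x_K=j,\ z_K=l}}(\alpha_{x_0}\beta_{z_0}-\alpha_{z_0}\beta_{x_0})\,L_y(x)L_y(z)\prod_{t=1}^K\kappa_t, \tag{9}$$

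where

$$\kappa_t=1-\frac{P_{x_{t-1}z_t}P_{z_{t-1}x_t}}{P_{x_{t-1}x_t}P_{z_{t-1}z_t}}\in[0,1].$$

If the denominator vanishes, so does the corresponding minor of $P$, and we set $\kappa_t=0$. The sensor does not enter $\kappa_t$. By Step 2 and Lemma 3, $\prod_t\kappa_t\le e^{-wn/1024}$ when both paths are typical.

Let $p_\alpha(y)=\sum_x\alpha_{x_0}L_y(x)$, and let $A_\alpha(y)$ be the same sum over atypical paths. Then $\sum_yp_\alpha(y)=1$ and $\sum_yA_\alpha(y)\le\eta$.

We have $W(u,v)\le\sum_{j<l}|u_jv_l-u_lv_j|$. After taking absolute values term by term in (9), each pair of an $\alpha$-weighted path and a $\beta$-weighted path occurs at most once. Hence

$$W(u,v)\le A_\alpha p_\beta+p_\alpha A_\beta+e^{-wn/1024}p_\alpha p_\beta .$$

Take square roots, sum over $y$ and apply the Cauchy–Schwarz inequality:

$$G_K(P)\le2\sqrt\eta+e^{-wn/2048}.$$

Choose $C_0=10^{12}$. Then $n\ge10^{12}\gamma^{-2}$, and $w\ge\sqrt\gamma/208$ gives $\eta\le2^{-14}$ and $e^{-wn/2048}\le2^{-6}$. So $G_K(P)\le1/32$.

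*Step 4: perturbation.* Let $\Delta=\sup_{\alpha\in\Pi}\sum_y\|(M_y^Q-M_y^P)\alpha\|_1$, with $y=y_{1:K}$. This is at most the largest $\ell_1$ distance between the two laws of $x_{0:K}$ with a common prior. Therefore

$$\Delta\le\min\Big\{K\epsilon(Q),\sqrt{(1+\delta(Q))^K-1}\Big\}\le2^{-12}.$$

Bilinearity gives

$$W(\tilde u,\tilde v)\le W(u,v)+\|\tilde u-u\|_1\|\tilde v\|_1+\|u\|_1\|\tilde v-v\|_1 .$$

Apply this with $\tilde u=M_y^Q\alpha$ and $\tilde v=M_y^Q\beta$. The Cauchy–Schwarz inequality yields $G_K(Q)\le G_K(P)+2\sqrt\Delta\le1/16$. Now use (8). ∎

### C. Proof of Theorem 3

*1) Statement 1.* For $0<s\le1/10$, take $\pi_0=e_4$, $y_k=|x_k-3|$ and

$$P=\begin{bmatrix}1/2&1/2&0&0&0\\1/4&1/2&1/4&0&0\\0&1/4&1/2&1/4&0\\0&0&s^2&1-s-s^2&s\\0&0&0&1-2s&2s\end{bmatrix}.$$

This matrix is TP2. Every entry in column 4 of $P^3$ is at least $1/32$, so $\tau$ is bounded. Detailed balance gives $\nu_4=1-O(s)$.

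Form $\underline P$ by adding column 5 to column 1 and then setting column 5 to zero. If $P'\pi=p$, then $\underline P'\pi=(p_1+p_5,p_2,p_3,p_4,0)'\le_rp$. So $\underline P\preceq P$, and $\epsilon(\underline P)=4s$.

Under either matrix, from any state, the next observation can take exactly those values in $\{0,1,2\}$ that are within one of the current value. The lower filter is therefore always defined. After an observation $y=2$ it equals $e_1$, and it stays supported on $\{1,2\}$ until the next observation $y=0$.

Let $m=\lceil s^{-3/2}\rceil$. Given $x_{k-m}=4$, the next $m$ steps visit state 5 and avoid state 3 with probability at least $1-ms^2-(1-s)^m$. On that event $\underline\pi_k(4)=0$. Since $\mathbb E\pi_k(4)\to\nu_4$,

$$\liminf_k\mathbb E\big[\pi_k(4)-\underline\pi_k(4)\big]\ge2\nu_4-1-ms^2-(1-s)^m .$$

The right side tends to 1 as $s\to0$.

*2) Statement 2.* Fix a nondecreasing vector $h$ and condition on $y_{1:k}$. As $B$ is TP2, $\psi(y)=h'T(\underline\pi_k,y;\underline P)$ is nondecreasing in $y$, and $\Psi(i)=\sum_yB_{iy}\psi(y)$ is nondecreasing in $i$ [18]. By (2), $\underline P'\underline\pi_k\le_rP'\pi_k$. Hence

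$$\mathbb E[h'\underline\pi_{k+1}\mid y_{1:k}]=\Psi'P'\pi_k\ge\Psi'\underline P'\underline\pi_k=h'\underline P'\underline\pi_k .$$

Put $d_k=\mathbb E(\pi_k-\underline\pi_k)$ and $\operatorname{osc}h=\max h-\min h$. It follows that

$$h'd_{k+1}\le(Ph)'d_k+\tfrac\epsilon2\operatorname{osc}h .$$

The vector $Ph$ is again nondecreasing, and $d_0=0$. Iterating from $h=(1,\dots,X)'$ gives

$$\mathbb E(\hat x_k-\underline x_k)\le\tfrac\epsilon2(X-1)\sum_{m\ge0}\rho(P^m)\le\epsilon\tau(X-1).$$

The same argument bounds $\mathbb E(\bar x_k-\hat x_k)$. Both differences are nonnegative by (2). ∎

### D. Proof of Theorem 4

The observations reveal every increment of the chain. Let $p(y)$ and $q(y)$ be the probabilities of $y=y_{1:k}$ from the starting states $a$ and $a+3$. The posterior is carried by at most two states, three apart, and the upper one has weight $\omega=q/(p+q)$. By the Cauchy–Schwarz inequality,

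$$\mathbb E[\omega(1-\omega)]=\frac12\sum_y\frac{pq}{p+q}\ge\frac14\Big(\sum_y\sqrt{pq}\Big)^2 .$$

Let $\xi_t$ be the chain (4) with $n$ in place of $N$, started at $a=n/2$. Let $r$ be the law of its observations. With $D$ denoting relative entropy, Jensen's inequality gives

$$\Big(\sum_y\sqrt{pq}\Big)^2\ge e^{-D(r\|p)-D(r\|q)}.$$

The two entropies are equal by reflection. Bounding relative entropy by $\chi^2$, a step from $\xi_t=i$ contributes at most $9i/(2n^2(N-i))$ to $D(r\|p)$.

The moments $v_t=\mathbb E(\xi_t-n/2)^2$ satisfy $v_0=0$ and $v_{t+1}=(1-2/n)v_t+1/2$, so $v_t\le n/4$. Thus $\xi_t>3n/4$ has probability at most $4/n$, and

$$\mathbb E\frac{\xi_t}{N-\xi_t}\le3+\frac n3\cdot\frac4n=\frac{13}3 .$$

Hence $D(r\|p)\le20k/n^2$, and

$$\mathbb E[\omega(1-\omega)]\ge\tfrac14e^{-40k/n^2}. \tag{10}$$

If another filter multiplies the odds $\omega/(1-\omega)$ by $\phi\le1$, it lies MLR below $\pi_k$, at variational distance at least $(1-\phi)\omega(1-\omega)$. In Statement 1 we have $\phi=1/2$, so (10) proves it.

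For Statement 2, let $U,V$ be independent increments from state $i$ under $P$. Then

$$\chi^2(P_i\|Q_i)=\mathbb E\cosh\big(\theta(U-V)\big)-1\le\cosh2\theta-1\le3\theta^2 .$$

The two candidate paths have the same increments, so the exponential factors in $Q$ cancel from the odds. This leaves $\phi=\prod_{t<k}z_{i_t}/z_{i_t+3}$, where $i_t$ is the lower path.

Now $z_{i+3}-z_i=3\sinh(\theta)/N$ and every $z_i\le2$. Hence $\phi\le e^{-k\theta/N}$. At $k=n^2$, (10) gives an expected error of at least $\frac14e^{-40}(1-e^{-\theta n/2})$. Since $\sqrt{\delta(Q)K}=O(\theta n)$, Statement 2 follows. ∎
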